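# Exact Constants and the Range of Order Optimality for Regularization Methods Using Unbounded Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral regularization of an ill-posed equation $Tx=y$ in Hilbert spaces is studied with Morozov's discrepancy principle and a possibly unbounded regularizing operator $L$ of closed range. No Hilbert scale link between $T$ and $L$ is assumed. Nair (2002) bounded the error by a multiple of the modulus of continuity of the set $\{x:\|Lx\|\le\rho\}$. For every bounded filter and source function, we determine the least constant for which such a bound holds for all pairs $(T,L)$. We also characterize the filters that attain the constant 2 when the discrepancy equals the noise level. On the Hölder source sets of order $0<\nu\le1/2$, the methods of Nair's class (within their qualification) and the conjugate gradient method are proved to be order optimal under the usual safety factor. For $\nu>1/2$ there is a pair $(T,L)$ on which nonincreasing filters and conjugate gradients fail to be order optimal under every parameter choice. For nonincreasing filters of that class with sufficient qualification, we find the exact power of the noise level that can be lost.

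## 1 Introduction and Preliminaries

Let $T:X\to Y$ be a nonzero bounded linear operator between real Hilbert spaces. If its range $R(T)$ is not closed, as happens for integral operators with non-degenerate square integrable kernels, then the equation
$$Tx=y$$
is ill-posed. One has to approximate a solution $x$ from data $\tilde y$ and a noise level $\delta>0$ with
$$\|Tx-\tilde y\|\le\delta. \tag{1.1}$$
Smoothness is measured by a closed, densely defined operator $L:D\subseteq X\to Z$ into a Hilbert space $Z$. Throughout, $R(L)$ is closed and, for some $\gamma>0$,
$$\|Tx\|^2+\|Lx\|^2\ge\gamma\|x\|^2,\qquad x\in D. \tag{1.2}$$

The benchmark for recovery on a convex balanced set $M$ is the modulus of continuity
$$e(M,\delta)=\sup\{\|x\|:x\in M,\ \|Tx\|\le\delta\}.$$
Indeed, the least worst case error of any algorithm lies between $e(M,\delta)$ and $2e(M,\delta)$ (cf. [9]). A method is *order optimal* on $M$ if its error is at most a constant multiple of $e(M,\delta)$.

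Nair [11] considered families $\{g_\alpha\}_{\alpha>0}$ of spectral filters for which $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$ and $g_\alpha$ satisfy
$$\lambda^\beta|r_\alpha(\lambda)|\le c_\beta\alpha^\beta\quad(0\le\beta\le\beta_0),\qquad \lambda^\omega|g_\alpha(\lambda)|\le d_\omega\alpha^{\omega-1}\quad(0\le\omega\le1), \tag{1.3}$$
with $\beta_0\ge1/2$. The filters act on $A^*A$, where $A$ is the standard form operator recalled in Section 2. Suppose that the regularized solution $\tilde x$ obeys the discrepancy principle
$$\tau_1\delta\le\|T\tilde x-\tilde y\|\le\tau_2\delta \tag{1.4}$$
with $\tau_1>c_0$, and that $x\in M_\rho=\{x\in D:\|Lx\|\le\rho\}$. His main a posteriori result [11, Theorem 3.4] is
$$\|x-\tilde x\|\le\max\Big\{1+\tau_2,\ c_0+\frac{c_{1/2}d_{1/2}}{\tau_1-c_0}\Big\}\,e(M_\rho,\delta). \tag{1.5}$$
For $x$ in
$$M_{\nu,\rho}=\{x\in D:Lx=(A^*A)^\nu u,\ \|u\|\le\rho\},\qquad 0\le\nu\le\beta_0-\tfrac12,$$
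he obtained [11, Theorem 4.4]
$$\|x-\tilde x\|\le C\,e(M_\eta,\delta),\qquad \eta=\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}. \tag{1.6}$$
The constant in (1.5) exceeds 2 and becomes infinite as $\tau_1\downarrow c_0$. The bound (1.6) does not assert order optimality on $M_{\nu,\rho}$, and we shall see that it can exceed $e(M_{\nu,\rho},\delta)$ by a power of $1/\delta$.

When $\rho$ is known, a Tikhonov-type method attains $e(M_\rho,\delta)$ exactly (Melkman and Micchelli [8]; see also [2]). We therefore concentrate on the rule (1.4), which does not use $\rho$. For $L=I$, optimal constants were studied by Vainikko [19] and Tautenhahn [17], the critical level $\tau_1=1$ by Vainikko [18], and general source conditions in [13]. For unbounded $L$, Tikhonov's method is treated in [10]. The optimal order results for other degrees of smoothness in [16], [12] and [7] tie $T$ to a Hilbert scale. We impose no such condition and prove the following.

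- For each filter and each source function, we find the least constant in an estimate of type (1.5) that is valid for all $(T,L)$, for any $1\le\tau_1\le\tau_2$ (Theorem 3.3). For $\tau_1>c_0$ this gives a necessary and sufficient condition for order optimality uniformly in $(T,L)$ (Theorem 3.4).
- For $\tau_1=\tau_2=1$, the bound $e(M_\rho,2\delta)$ holds for all $(T,L)$ exactly when $|1/g(\lambda)-\lambda-h|\le\sqrt{h\lambda}$ for some $h>0$ (Theorem 3.6). If $L$ is injective, no algorithm that is order optimal uniformly in $\rho$ can improve on this bound.
- For $\nu\le1/2$, the modulus in (1.6) can be replaced by $e(M_{\nu,\rho},\delta)$. For $0<\nu\le1/2$ the same holds for conjugate gradients with a safety factor greater than 1 (Theorems 4.1 and 4.2).
- The threshold $1/2$ is sharp. For nonincreasing filters satisfying (1.3) and $1/2<\nu\le\beta_0-1/2$, we find the exact exponent of the worst loss, both under (1.4) with $\tau_1>c_0$ and under the best parameter choice (Theorem 4.3).

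Section 5 gives a consequence for Hilbert scales.

## 2 The Regularization

We use the construction of Hanke [4] and Nair [11]. Replacing $Z$ by $R(L)$, we assume that $L$ is onto. By (1.2), $T$ is bounded below on the null space $N=N(L)$. Let $P$ be the orthogonal projection onto the closed subspace $T(N)$, and let $S=(T|_N)^{-1}P$.

The restriction of $L$ to $\{x\in D:PTx=0\}$ is closed and bijective, so it has a bounded inverse $L^\sharp:Z\to X$. With $A=TL^\sharp$ we have
$$PA=0,\qquad Tx=PTx+ALx,\quad x\in D. \tag{2.1}$$
After multiplying $L$ by a constant we may assume $\|A\|\le1$. A pair $(T,L)$ with all these properties will be called a *problem*.

Put $f=(I-P)\tilde y$. With any $\tilde z\in Z$ we associate the approximation
$$\tilde x=S\tilde y+L^\sharp\tilde z. \tag{2.2}$$
A *filter* is a bounded Borel function $g:[0,1]\to\mathbb R$ that does not vanish identically on $(0,1]$. We write $r(\lambda)=1-\lambda g(\lambda)$. The regularized solution is (2.2) with
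$$\tilde z=g(A^*A)A^*f,\qquad\text{so that}\qquad f-A\tilde z=r(AA^*)f. \tag{2.3}$$

A *source function* is a bounded Borel function $\varphi:[0,1]\to[0,\infty)$ that is positive on $(0,1]$. Set
$$\|z\|_\varphi=\inf\{\|u\|:z=\varphi(A^*A)u\},\qquad M_{\varphi,\rho}=\{x\in D:\|Lx\|_\varphi\le\rho\},$$
where $\inf\emptyset=\infty$. The choice $\varphi=1$ gives $M_\rho$. The choice $\varphi(\lambda)=\lambda^\nu$ gives $M_{\nu,\rho}$, and we then write $\|z\|_\nu$.

**PROPOSITION 2.1** *Let $x\in D$ satisfy (1.1), let $z=Lx$, and let $\tilde x$ be as in (2.2). Then*
$$\|f-Az\|\le\delta,\qquad \tilde y-T\tilde x=f-A\tilde z.$$
*If moreover $\|z-\tilde z\|_\varphi\le K\rho$ and $\|f-A\tilde z\|\le\tau\delta$, then*
$$\|x-\tilde x\|\le e(M_{\varphi,K\rho},(1+\tau)\delta)\le\max\{K,1+\tau\}\,e(M_{\varphi,\rho},\delta).$$

*Proof.* By (2.1), $f-Az=(I-P)(\tilde y-Tx)$ and $T\tilde x=P\tilde y+A\tilde z$. This gives the first two assertions. Further, $L(x-\tilde x)=z-\tilde z$ and $\|T(x-\tilde x)\|\le(1+\tau)\delta$. The rest follows from the definition of $e$ and scaling. □

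If $\|f\|\le\tau_2\delta$, one may take $\tilde z=0$, and the proposition applies with $K=1$. This covers data that are too small for (1.4) to be met.

## 3 Order Optimality

### 3.1 The exact constant

Let $g$ be a filter, $\varphi$ a source function and $\tau\ge1$. For $K\ge1$ and $\mu>0$ consider the condition
$$\frac{(1-r(\lambda))^2}{t}+r(\lambda)^2\Big(1+\frac{\tau^2-1+\tau^2t}{K^2}\Big)\le\tau^2,\qquad t=\mu\lambda\varphi(\lambda)^2,\quad 0<\lambda\le1. \tag{3.1}$$
Define
$$K(g,\varphi,\tau)=\inf\{K\ge1:\text{(3.1) holds for some }\mu>0\}\in[1,\infty].$$
We shall need two quadratic forms in $(v,w)\in\mathbb R^2$, in which $g,r,\varphi$ are evaluated at $\lambda$:
$$F_\lambda=\varphi^{-2}\big[(rv-\sqrt\lambda\,gw)^2-K^2v^2\big],\qquad G_\lambda=r^2(\sqrt\lambda\,v+w)^2-\tau^2w^2 .$$

**Lemma 3.1** *Condition (3.1) holds if and only if $F_\lambda+\mu G_\lambda\le0$ on $\mathbb R^2$ for every $\lambda\in(0,1]$.*

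*Proof.* Put $m=\mu\varphi^2$, so that $t=m\lambda$. The form $-\varphi^2(F_\lambda+\mu G_\lambda)$ has the matrix
$$\begin{pmatrix}K^2-r^2(1+t)&\sqrt\lambda\,r(g-mr)\\ \sqrt\lambda\,r(g-mr)&c\end{pmatrix},\qquad c=m(\tau^2-r^2)-\lambda g^2 .$$
Since $r+\lambda g=1$, we have $(1+t)c+\lambda(g-mr)^2=m(\tau^2-1+\tau^2t)$. Hence the determinant is
$$K^2c-mr^2(\tau^2-1+\tau^2t).$$
Dividing by $K^2m$, we see that (3.1) says that the determinant is nonnegative. This is necessary for the matrix to be positive semidefinite.

It is also sufficient. A nonnegative determinant forces $c\ge0$, and the case $c>0$ is clear. If $c=0$, then $r=0$ and the matrix is $\operatorname{diag}(K^2,0)$. □

**PROPOSITION 3.2** *Let $K\ge1$, and let $\tilde z$ be given by (2.3).*

(i) *If (3.1) holds for some $\mu>0$, then for every operator $A$ with $\|A\|\le1$ and all $z,f$ with $\|z\|_\varphi<\infty$,*
$$\|f-A\tilde z\|\ge\tau\|f-Az\|\quad\Longrightarrow\quad\|z-\tilde z\|_\varphi\le K\|z\|_\varphi .$$

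(ii) *If (3.1) holds for no $\mu>0$, then there are a diagonal $n\times n$ matrix $A$ with diagonal entries in $(0,1]$ and vectors $z,f\in\mathbb R^n$ such that*
$$\|f-A\tilde z\|>\tau\|f-Az\|\quad\text{and}\quad\|z-\tilde z\|_\varphi>K\|z\|_\varphi .$$

*Proof.* (i) Let $A=U(A^*A)^{1/2}$ be the polar decomposition. Write
$$z=v+v_0,\qquad f-Az=Uw+w_0,$$
with $v,w\in N(A)^\perp$, $v_0\in N(A)$ and $w_0\in N(A^*)$. By the spectral theorem we may regard $A^*A$ on $N(A)^\perp$ as multiplication, in an $L^2$ space, by a function $\lambda$ with values in $(0,1]$. Then
$$z-\tilde z=(rv-\sqrt\lambda\,gw)+v_0,\qquad f-A\tilde z=U\big[r(\sqrt\lambda\,v+w)\big]+w_0 .$$
Consequently
$$\int G_\lambda(v,w)=\|f-A\tilde z\|^2-\tau^2\|f-Az\|^2+(\tau^2-1)\|w_0\|^2\ge0 .$$
Integrating the inequality of Lemma 3.1 gives $\|rv-\sqrt\lambda\,gw\|_\varphi^2\le K^2\|v\|_\varphi^2$. Adding $\|v_0\|_\varphi^2$ and using $K\ge1$ proves (i).

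(ii) The finite sums of points $(F_\lambda(v,w),G_\lambda(v,w))$, with $\lambda\in(0,1]$ and $v,w\in\mathbb R$, form a convex cone in $\mathbb R^2$. Suppose that this cone misses the open positive quadrant. By separation there are $s_1,s_2\ge0$, not both zero, such that $s_1F_\lambda+s_2G_\lambda\le0$ for all $\lambda,v,w$.

If $s_1=0$, taking $w=0$ gives $r=0$ on $(0,1]$, which is impossible because $g$ is bounded. If $s_2=0$, taking $v=0$ gives $g=0$ on $(0,1]$, which is excluded. So Lemma 3.1 yields (3.1) with $\mu=s_2/s_1$, contrary to the hypothesis.

Hence there are $(\lambda_i,v_i,w_i)$, $1\le i\le n$, for which both sums are positive. Take $A=\operatorname{diag}(\sqrt{\lambda_i})$, $z=(v_i)$ and $f=Az+(w_i)$. □

**THEOREM 3.3** *Let $g$ be a filter, $\varphi$ a source function and $1\le\tau_1\le\tau_2$. Put $K=K(g,\varphi,\tau_1)$. The least constant $\kappa$ such that*
$$\|x-\tilde x\|\le\kappa\,e(M_{\varphi,\rho},\delta) \tag{3.2}$$
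*for all problems, all $\rho,\delta>0$, and all $x\in M_{\varphi,\rho}$ and $\tilde y$ satisfying (1.1) and (1.4), is*
$$\kappa=\max\{1+\tau_2,\ K\}.$$
*In particular, no finite constant exists if $K=\infty$. If $K<\infty$, the sharper estimate*
$$\|x-\tilde x\|\le e(M_{\varphi,K\rho},(1+\tau_2)\delta) \tag{3.3}$$
*holds. The least constant is unchanged if only problems with $R(T)$ not closed and $L$ unbounded are admitted.*

*Proof.* Let $K<\infty$. Proposition 3.2(i) applies with every number larger than $K$, so $\|Lx-\tilde z\|_\varphi\le K\rho$. Proposition 2.1 gives (3.3), and (3.2) with the stated constant.

Next let $1\le\kappa<K$. Take $A,z,f$ from Proposition 3.2(ii), applied with $\kappa$ and $\tau_1$. Let $Y=Z=\mathbb R^n$ with the Euclidean norm, and let $X=\mathbb R^n$ with the norm $\|\cdot\|_\varphi$. Let $L$ be the identity map and $T=AL$. Put
$$x=z,\qquad \tilde y=f,\qquad \delta=\|f-A\tilde z\|/\tau_1,$$
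and choose $\rho>\|z\|_\varphi$ with $\kappa\rho<\|z-\tilde z\|_\varphi$. Then (1.1) and (1.4) hold. Since $e(M_{\varphi,\rho},\delta)\le\rho$, inequality (3.2) fails.

To see that $\kappa\ge1+\tau_2$, choose $\lambda\in(0,1]$ with $r(\lambda)\ne0$. Take $X=Y=Z=\mathbb R$, $T=1$, $L=\lambda^{-1/2}$ and
$$\tilde y=\tau_2\delta/r(\lambda),\qquad x=\tilde y+\delta .$$
Then $\tilde x=\tilde y-\tau_2\delta$. The error is $(1+\tau_2)\delta$, while $e(M_{\varphi,\rho},\delta)\le\delta$ for every $\rho$.

Finally, add to either example a direct summand $\ell^2$ on which $T=\operatorname{diag}(1/j)$ and $L=\varepsilon^{-1}\operatorname{diag}(j)$, and on which $x$ and $\tilde y$ vanish. The error and the discrepancy are unchanged, and the modulus increases by at most $\varepsilon\rho\sup\varphi$. Letting $\varepsilon\to0$ proves the last assertion. □

**Remarks.** For a family $\{g_\alpha\}$, with any $\alpha$ satisfying (1.4) allowed, the exact constant is $\max\{1+\tau_2,\sup_\alpha K(g_\alpha,\varphi,\tau_1)\}$.

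The separation argument is the S-procedure (cf. [15]), which is familiar in optimal recovery with a known radius [8], [2]. Here the quadratic constraint is the lower bound in the discrepancy principle.

### 3.2 A criterion for order optimality

Put
$$Q(g,\varphi)=Q_1Q_2,\qquad Q_1=\sup_{0<\lambda\le1}\sqrt\lambda\,\varphi(\lambda)|r(\lambda)|,\qquad Q_2=\sup_{0<\lambda\le1}\frac{\sqrt\lambda\,|g(\lambda)|}{\varphi(\lambda)} .$$

**THEOREM 3.4** *If $|r|\le c_0<\tau$ on $[0,1]$, then*
$$\frac{Q(g,\varphi)}{\tau}\le K(g,\varphi,\tau)\le c_0+\frac{Q(g,\varphi)}{\tau-c_0}. \tag{3.4}$$
*Consequently, a family of filters with $|r_\alpha|\le c_0<\tau_1$ satisfies (3.2) with one finite constant, for all problems and all $\alpha$ obeying (1.4), if and only if $\sup_\alpha Q(g_\alpha,\varphi)<\infty$.*

*Proof.* Condition (3.1) implies $\lambda g^2\le\tau^2\mu\varphi^2$ and $\mu\lambda\varphi^2r^2\le K^2$. Thus $Q_1Q_2\le\tau K$.

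For the upper bound, assume $Q(g,\varphi)<\infty$ and call the right side of (3.4) $K'$. Note that $K'\ge c_0\ge r(0)=1$. Let $\varepsilon=\|f-Az\|$ and suppose $\|f-A\tilde z\|\ge\tau\varepsilon$. By (2.3),
$$\tau\varepsilon\le Q_1\|z\|_\varphi+c_0\varepsilon,$$
and therefore
$$\|z-\tilde z\|_\varphi\le c_0\|z\|_\varphi+Q_2\varepsilon\le K'\|z\|_\varphi .$$
By Proposition 3.2(ii), condition (3.1) holds with $K'$ and some $\mu$. The last assertion follows from Theorem 3.3. □

**Remarks.** The proof of the upper bound is the argument of [11] in the norm $\|\cdot\|_\varphi$. Under (1.3) we have $Q(g_\alpha,1)\le c_{1/2}d_{1/2}$, so (1.5) is contained in Theorems 3.3 and 3.4.

As an example, consider the spectral cut-off at $\alpha\in(0,1)$, for which $r=1$ below $\alpha$, $r=0$ above $\alpha$, and $0\le r(\alpha)\le1$. Let $\varphi$ be continuous and nondecreasing, and let $\tau>1$. Write $t_\alpha=\mu\alpha\varphi(\alpha)^2$. For $\lambda>\alpha$ and $\lambda<\alpha$, condition (3.1) becomes, respectively,
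$$t_\alpha\ge\tau^{-2},\qquad \tau^2-1+\tau^2t_\alpha\le K^2(\tau^2-1).$$
These imply (3.1) at $\lambda=\alpha$, by convexity in $r$. Hence
$$K(g,\varphi,\tau)=\frac{\tau}{\sqrt{\tau^2-1}} .$$
For $\tau_1=\tau_2=\tau$ the exact constant is smallest at $\tau=1.132\ldots$, where it equals $2.132\ldots$ for every such $\varphi$. The constant in (1.5) is at least $2.618\ldots$ for this method.

### 3.3 Methods attaining the best possible bound

We now take $\varphi=1$. The following elementary observation shows what is lost by not knowing $\rho$.

**PROPOSITION 3.5** *Let $L$ be injective and fix $\delta>0$. Suppose that a map $R:Y\to X$ and a constant $\kappa$ satisfy $\|x-R\tilde y\|\le\kappa\,e(M_\rho,\delta)$ for all $\rho>0$, $x\in M_\rho$ and $\tilde y$ with (1.1). Then, for every $\rho>0$, the worst case error of $R$ on $M_\rho$ is at least $e(M_\rho,2\delta)$.*

*Proof.* Since $L$ is bounded below, $e(M_\rho,\delta)\to0$ as $\rho\to0$. Taking $x=0$ shows that $R\tilde y=0$ whenever $\|\tilde y\|\le\delta$. If $x\in M_\rho$ and $\|Tx\|\le2\delta$, then $\tilde y=Tx/2$ satisfies (1.1) and produces the error $\|x\|$. □

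For $T=L=I$ and $\rho\ge2\delta$ we have $e(M_\rho,2\delta)=2e(M_\rho,\delta)$. So no algorithm that ignores $\rho$ has a constant below 2 for all problems.

**THEOREM 3.6** *Let $g$ be a filter and $\tau_1=\tau_2=1$. The estimate*
$$\|x-\tilde x\|\le e(M_\rho,2\delta) \tag{3.5}$$
*holds for all problems, all $\rho,\delta>0$, and all $x\in M_\rho$ and $\tilde y$ satisfying (1.1) and (1.4), if and only if $g$ has no zero in $(0,1]$ and, for some $h>0$,*
$$\Big|\frac1{g(\lambda)}-(\lambda+h)\Big|\le\sqrt{h\lambda},\qquad 0<\lambda\le1. \tag{3.6}$$
*The same equivalence holds with $2e(M_\rho,\delta)$ on the right of (3.5) and $\sqrt{h\lambda+3h^2/4}$ on the right of (3.6).*

*Proof.* In (3.1) take $\tau=1$, $\varphi=1$ and $\mu=K^2/h$, and write the right side as $(r+\lambda g)^2$. After cancelling $r^2$ and multiplying by $h/\lambda$, the condition becomes
$$(r-hg)^2\le\big[h\lambda+(1-K^{-2})h^2\big]g^2 .$$
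It excludes $g(\lambda)=0$, since then $r(\lambda)=1$. As $r/g=1/g-\lambda$, the cases $K=1$ and $K=2$ are the two stated conditions.

Sufficiency now follows from (3.3). If the condition fails for every $h$, then Proposition 3.2(ii) and the construction in the proof of Theorem 3.3 give a problem with $L=I$ and an error larger than $K\rho$. For that problem both $e(M_\rho,\delta)$ and $e(M_\rho,2\delta)$ are at most $\rho$. □

**Remarks.** Condition (3.6) describes a band around Tikhonov's filter $1/(\lambda+h)$. It holds at every $\lambda$ at which
$$\max\{0,1-\lambda/h\}\le r(\lambda)\le\frac h{h+\lambda}, \tag{3.7}$$
because then $0\le\lambda+h-1/g\le\min\{\lambda,h\}$. Inequality (3.7) is satisfied by any product of factors
$$(1+t_j\lambda)^{-1},\qquad e^{-t_j\lambda},\qquad 1-t_j\lambda\ \ (t_j\lambda\le1),$$
with $t_j>0$ and $1/h=\sum t_j$. Thus iterated Tikhonov regularization, asymptotic regularization and Landweber's iteration with steps at most 1 satisfy (3.5) when the discrepancy equals $\delta$.

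For these classical methods, the underlying inequality $\|L(x-\tilde x)\|\le\|Lx\|$ also follows from the known monotonicity of the error (cf. [3]; see also [10], [7]). What Theorem 3.6 adds is the determination of the whole class.

The class also contains oscillating filters, such as $r(\lambda)=(\sin w)/w$ with $w=\sqrt6\,s$ and $s=\sqrt{\lambda/h}$. To verify this, rewrite (3.6) as
$$\frac{1-s}{1-s+s^2}\le r\le\frac{1+s}{1+s+s^2}.$$
For $w\le\pi$, Euler's product for the sine gives (3.7). For $w\ge\pi$ it suffices to show $|r|\le(s-1)/(1-s+s^2)$. If $s\ge3/2$, this follows from $|r|\le1/w$. If $\pi/\sqrt6\le s\le3/2$, then $|r|\le1-\pi/w<0.15$, while the required bound exceeds $0.16$.

## 4 Error Estimates Under Additional Smoothness

We turn to the sets $M_{\nu,\rho}$ with $\nu>0$. If $x\in M_{\nu,\rho}$ and $\|Tx\|\le\delta$, then $\|ALx\|\le\delta$ by (2.1), and Hölder's inequality gives $\|Lx\|\le\eta$. Hence
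$$e(M_{\nu,\rho},\delta)\le e(M_\eta,\delta).$$

The two sides can have different orders. Let $X=Y=Z$ have the orthonormal basis $\{u_j\}_{j\ge1}\cup\{v_n\}_{n\ge1}$, and define
$$Tu_j=u_j,\quad Lu_j=ju_j,\qquad Tv_n=\sigma_nv_n,\quad Lv_n=v_n,\qquad \sigma_n=2^{-n!}. \tag{4.1}$$
Then $Au_j=u_j/j$ and $Av_n=\sigma_nv_n$. Take $\rho=1$ and $\delta_n=\sigma_n^{2\nu}$ with $n\ge2$.

Let $x\in M_{\nu,1}$ and $\|Tx\|\le\delta_n$. The component of $x$ in the closed span of $\{v_i\}_{i\ge n}$ has norm at most $\sigma_n^{2\nu}$. The remaining component has norm at most $\delta_n/\sigma_{n-1}$. Since $\sigma_{n-1}=\sigma_n^{1/n}$,
$$e(M_{\nu,1},\delta_n)\le2\delta_n/\sigma_{n-1}=\delta_n^{1-o(1)}. \tag{4.2}$$
On the other hand, the vector $\eta v_n$ shows that $e(M_\eta,\delta_n)\ge\delta_n^{2\nu/(2\nu+1)}$.

### 4.1 Result for linear methods

**THEOREM 4.1** *Let $\{g_\alpha\}$ satisfy (1.3), let $0\le\nu\le\beta_0-1/2$, and let $x\in M_{\nu,\rho}$ satisfy (1.1).*

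(i) *If $\nu\le1/2$ and (1.4) holds with $\tau_1>c_0$, then*
$$\|x-\tilde x\|\le\max\Big\{1+\tau_2,\ c_0+\frac{c_{\nu+1/2}\,d_{1/2-\nu}}{\tau_1-c_0}\Big\}\,e(M_{\nu,\rho},\delta).$$

(ii) *Suppose $0\le r_\alpha\le1$. Let $m\ge\nu+1/2$ be an integer, and put $\omega=1-(\nu+1/2)/m$. If $\tilde x$ is formed with the filter $\lambda^{m-1}g_\alpha(\lambda)^m$ and satisfies (1.4) with $\tau_1>1$, then*
$$\|x-\tilde x\|\le\max\Big\{1+\tau_2,\ 1+\frac{m\,c_{\nu+1/2}\,d_\omega^m}{\tau_1-1}\Big\}\,e(M_{\nu,\rho},\delta).$$

*Proof.* In case (i), condition (1.3) gives
$$Q_1\le c_{\nu+1/2}\,\alpha^{\nu+1/2},\qquad Q_2\le d_{1/2-\nu}\,\alpha^{-\nu-1/2}.$$
In case (ii), the residual function is $1-(1-r_\alpha)^m$, which lies between $0$ and $\min\{1,mr_\alpha\}$. Hence
$$Q_1\le m\,c_{\nu+1/2}\,\alpha^{\nu+1/2},\qquad Q_2=\sup_\lambda|\lambda^\omega g_\alpha(\lambda)|^m\le d_\omega^m\,\alpha^{-\nu-1/2}.$$
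In both cases we apply Theorems 3.3 and 3.4. □

**Remarks.** The filter in (ii) amounts to running the original method $m$ times, using $A\tilde z$ from each run as data for the next. Estimating the error in the norm of the source set is a known device in Hilbert scales, where it is combined with link conditions (cf. [16], [7]).

### 4.2 Result for the conjugate gradient method

The conjugate gradient method depends nonlinearly on the data, so it needs a separate argument. Let
$$\mathcal K_j=\operatorname{span}\{(A^*A)^iA^*f:0\le i<j\},$$
and let $z_j$ minimize $\|f-A\zeta\|$ over $\zeta\in\mathcal K_j$, with $z_0=0$. Put
$$p_j=f-Az_j,\qquad \varepsilon_j=\|p_j\|,\qquad q_j=A^*p_j .$$
Fix $\tau>1$, and let $k$ be the first index with $\varepsilon_k\le\tau\delta$. It exists under (1.1), because
$$\varepsilon_j\le\|(I-AA^*)^jf\|\longrightarrow\operatorname{dist}(f,R(A))\le\delta .$$

**THEOREM 4.2** *Let $0<\nu\le1/2$ and $\tau>1$. Let $x\in M_{\nu,\rho}$ satisfy (1.1), and let $\tilde x=S\tilde y+L^\sharp z_k$. Then*
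$$\|x-\tilde x\|\le\max\{1+\tau,\ 1+C_\tau\}\,e(M_{\nu,\rho},\delta),\qquad C_\tau=\frac\tau{\tau-1}\sqrt{\frac{2\tau^2-1}{\tau^2-1}} .$$

*Proof.* Let $z=Lx$. By Proposition 2.1 it suffices to prove $\|z_k\|_\nu\le C_\tau\|z\|_\nu$. We may assume $k\ge1$.

Let $n\le\infty$ be the first index with $q_n=0$; then $k\le n$. The minimizing property gives $p_j\perp A\mathcal K_j$, that is, $q_j\perp\mathcal K_j$. Also $q_j\in\mathcal K_{j+1}$. So $q_0,\dots,q_{j-1}$ is an orthogonal basis of $\mathcal K_j$ for each finite $j\le n$, and
$$\langle p_i,p_j\rangle=\varepsilon_j^2,\qquad i\le j. \tag{4.3}$$
By (4.3), the vectors $p_j-p_{j+1}$, $j<n$, are orthogonal, with squared norms $\Delta_j=\varepsilon_j^2-\varepsilon_{j+1}^2$. These norms are positive because $q_j\ne0$ is a descent direction. Hence the first $j$ of these vectors form a basis of $A\mathcal K_j$.

Since $f=p_0$, relation (4.3) also gives
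$$\langle z,q_j\rangle=\langle f,p_j\rangle-\langle f-Az,p_j\rangle\ge\varepsilon_j(\varepsilon_j-\delta). \tag{4.4}$$
For $j<k$ we have $\langle z_k,q_j\rangle=\varepsilon_j^2-\varepsilon_k^2$ and $\varepsilon_j>\tau\delta$. Therefore
$$0\le\langle z_k,q_j\rangle\le\frac\tau{\tau-1}\langle z,q_j\rangle,\qquad j<k. \tag{4.5}$$

Fix $t>0$ and put $B=tI+A^*A$. Every $\zeta$ in $\mathcal K=\bigcup_j\mathcal K_j$ is a finite sum $\zeta=\sum_{j<n}a_jq_j/\|q_j\|^2$, where $a_j=\langle A\zeta,p_j\rangle$. Set $a_n=0$ if $n<\infty$. Expanding $\zeta$ and $A\zeta$ in the two orthogonal systems, we get
$$\langle B\zeta,\zeta\rangle=t\sum_{j<n}\frac{a_j^2}{\|q_j\|^2}+\sum_{j<n}\frac{(a_j-a_{j+1})^2}{\Delta_j}. \tag{4.6}$$

We now replace $\zeta$ by a vector whose coefficients are nonnegative and vanish whenever $\varepsilon_j\le\delta$. For $j\ge k-1$ let
$$\ell_j=|a_{k-1}|\,\frac{\max\{\varepsilon_j^2-\delta^2,0\}}{\varepsilon_{k-1}^2-\delta^2}.$$
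Let $\zeta'\in\mathcal K$ have the coefficients
$$a_j'=|a_j|\quad(j\le k-1),\qquad a_j'=\min\{|a_j|,\ell_j\}\quad(j\ge k-1).$$
The two definitions agree at $j=k-1$. By (4.4), $a_j'\langle z,q_j\rangle\ge0$ for all $j$. Together with (4.5) and $z_k\in\mathcal K_k$, this yields
$$\langle z_k,\zeta\rangle\le\frac\tau{\tau-1}\langle z,\zeta'\rangle. \tag{4.7}$$

Next we estimate $\langle B\zeta',\zeta'\rangle$. We have $0\le a_j'\le|a_j|$. The difference $|a_j'-a_{j+1}'|$ is at most $|a_j-a_{j+1}|$ for $j<k-1$, and at most $\max\{|a_j-a_{j+1}|,\ell_j-\ell_{j+1}\}$ for $j\ge k-1$. Moreover,
$$0\le\ell_j-\ell_{j+1}\le\frac{|a_{k-1}|\,\Delta_j}{\varepsilon_{k-1}^2-\delta^2},\qquad |a_{k-1}|\le\varepsilon_{k-1}\|A\zeta\| .$$
It follows that
$$\sum_{k-1\le j<n}\frac{(\ell_j-\ell_{j+1})^2}{\Delta_j}\le\frac{a_{k-1}^2}{\varepsilon_{k-1}^2-\delta^2}\le\frac{\tau^2}{\tau^2-1}\|A\zeta\|^2 .$$
By (4.6), $\langle B\zeta',\zeta'\rangle\le\frac{2\tau^2-1}{\tau^2-1}\langle B\zeta,\zeta\rangle$. Hence (4.7) and the Cauchy–Schwarz inequality give
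$$\langle z_k,\zeta\rangle\le C_\tau\|B^{-1/2}z\|\,\|B^{1/2}\zeta\|,\qquad\zeta\in\mathcal K .$$

This extends to the closure of $\mathcal K$, which reduces $A^*A$ and therefore contains $B^{-1}z_k$. Taking $\zeta=B^{-1}z_k$, we obtain
$$\langle(tI+A^*A)^{-1}z_k,z_k\rangle\le C_\tau^2\,\langle(tI+A^*A)^{-1}z,z\rangle,\qquad t>0 .$$
For $\nu=1/2$, let $t\downarrow0$. For $0<\nu<1/2$, multiply by $t^{-2\nu}$ and integrate, using that $\int_0^\infty t^{-2\nu}(t+\lambda)^{-1}dt$ is a constant multiple of $\lambda^{-2\nu}$. In both cases $\|z_k\|_\nu\le C_\tau\|z\|_\nu$. □

**Remarks.** The orthogonality relations used above are classical (cf. [5]). Replacing the coefficients by their truncated absolute values is the usual contraction argument for a Dirichlet form, here the form (4.6).

Nemirovskii's theorem ([14]; see also [5], [6], and [1] for Hilbert scales) gives $\|z-z_k\|\le C\eta$ and hence (1.6). Theorem 4.2 rests on a bound in the stronger norm $\|\cdot\|_\nu$.

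### 4.3 The loss of order for $\nu>1/2$

For $\nu>1/2$ define
$$\theta_1=\frac{2\nu-1}{2\nu(2\nu+1)},\qquad\theta_2=\frac{2\nu-1}{2\nu(2\nu+3)} .$$

**THEOREM 4.3** *Let $\nu>1/2$.*

(i) *Let $\{g_\alpha\}$ satisfy (1.3) with $\beta_0\ge\nu+1/2$, and let $c_0<\tau_1\le\tau_2$. For each problem there is a constant $C$ such that, for $0<\delta\le1$ and $x\in M_{\nu,1}$ satisfying (1.1),*
$$\|x-\tilde x\|\le C\delta^{-\theta_1}e(M_{\nu,1},\delta)\quad\text{if (1.4) holds},$$
$$\|x-\tilde x\|\le C\delta^{-\theta_2}e(M_{\nu,1},\delta)\quad\text{if }\alpha=\delta^{\frac{2\nu+1}{\nu(2\nu+3)}} .$$

(ii) *Consider the problem (4.1) at the noise levels $\delta_n=\sigma_n^{2\nu}$, and fix $\tau_2\ge1$. For all large $n$ there are $x\in M_{\nu,1}$ and $\tilde y$ satisfying (1.1) such that*
$$\|x-\tilde x\|\ge\delta_n^{-\theta_1+o(1)}\,e(M_{\nu,1},\delta_n)$$
*for every nonincreasing filter with $\|T\tilde x-\tilde y\|\le\tau_2\delta_n$. There are also $x\in M_{\nu,1}$ and $\tilde y$ satisfying (1.1) such that*
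$$\|x-\tilde x\|\ge\delta_n^{-\theta_2+o(1)}\,e(M_{\nu,1},\delta_n)$$
*for every nonincreasing filter, with no restriction on the discrepancy. The $o(1)$ terms do not depend on the filter. Both statements remain true with conjugate gradient iterates in place of filters.*

*Proof.* (i) Let $z=Lx$ and $\sigma=\delta^{1/(2\nu)}$, and let $E$ be the spectral projection of $A^*A$ for $[0,\sigma^2]$. Put
$$w=g_\alpha(A^*A)A^*(f-Az),\qquad v=x-\tilde x+L^\sharp Ew,\qquad b_\alpha=\|Ar_\alpha(A^*A)z\| .$$
Then $Lv=r_\alpha(A^*A)z-(I-E)w$ and $PTv=P(Tx-\tilde y)$. From (1.3), (2.1) and $\sigma^{1-2\nu}\delta=\sigma$ we get
$$\|Lv\|_\nu\le c_0+d_0\frac\sigma\alpha,\qquad\|Tv\|\le(1+d_1)\delta+b_\alpha,\qquad\|Ew\|\le d_0\frac{\sigma\delta}\alpha .$$
Also $e(M_{\nu,1},\delta)\ge\delta\,e(M_{\nu,1},1)$, and $e(M_{\nu,1},1)>0$ since $T\ne0$. Hence
$$\|x-\tilde x\|\le\|v\|+\|L^\sharp\|\,\|Ew\|\le C\Big(1+\frac\sigma\alpha+\frac{b_\alpha}\delta\Big)e(M_{\nu,1},\delta).$$
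Here $b_\alpha\le c_{\nu+1/2}\,\alpha^{\nu+1/2}$.

By (2.3), the discrepancy differs from $b_\alpha$ by at most $c_0\delta$. So (1.4) implies
$$(\tau_1-c_0)\delta\le b_\alpha\le(\tau_2+c_0)\delta .$$
Thus $1/\alpha\le C\delta^{-2/(2\nu+1)}$ and $\sigma/\alpha\le C\delta^{-\theta_1}$, which proves the first estimate. For the stated a priori choice, $\sigma/\alpha=\alpha^{\nu+1/2}/\delta=\delta^{-\theta_2}$, which proves the second.

(ii) Let $s=1/j>\sigma_n$, and take
$$x=s^{2\nu+1}u_j\in M_{\nu,1},\qquad\tilde y=Tx+\delta_nv_n .$$
For any filter $g$,
$$x-\tilde x=r(s^2)\,s^{2\nu+1}u_j-g(\sigma_n^2)\,\sigma_n\delta_nv_n .$$
Suppose $g(\sigma_n^2)\ge g(s^2)$. There are two cases.

- If $r(s^2)\ge1/2$, then both the error and the discrepancy are at least $s^{2\nu+1}/2$.
- If $r(s^2)<1/2$, then $g(\sigma_n^2)>1/(2s^2)$, and the error is at least $\sigma_n\delta_n/(2s^2)$.

For the first statement, take the largest $j$ with $s^{2\nu+1}>2\tau_2\delta_n$. The first case is then excluded, and the error is at least $c\,\delta_n^{1-\theta_1}$.

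For the second statement, take $j=\lfloor(\sigma_n\delta_n)^{-1/(2\nu+3)}\rfloor$. In both cases the error is then at least $c\,\delta_n^{1-\theta_2}$.

For large $n$ both choices satisfy $s>\sigma_n$, and $c>0$ depends only on $\nu$ and $\tau_2$. Comparison with (4.2) proves the assertions for filters.

For these data, the conjugate gradient iterates are $0$, a multiple of $A^*f$, and $A^{-1}f$. Each has the form $g(A^*A)A^*f$ with $g(\sigma_n^2)\ge g(s^2)$, which is all that was used. □

**Remarks.** A filter is nonincreasing whenever $r$ is convex. Part (ii) therefore applies to iterated Tikhonov regularization, asymptotic regularization and Landweber's iteration with steps at most 1. The last two have unlimited qualification, and for $L=I$ they attain the classical rate for every $\nu$. For general $L$, no parameter choice makes them order optimal beyond $\nu=1/2$, even a choice that uses the exact solution. The modification in Theorem 4.1(ii) removes this defect.

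## 5 An Error Estimate in Hilbert Scales

Let $\{H_s\}_{s\in\mathbb R}$ be a Hilbert scale with $H_0=X$. As in [11, Section 5], assume only the lower bounds
$$\|Tx\|\ge c\|x\|_{H_{-a}}\quad(x\in X),\qquad\|Lx\|\ge d\|x\|_{H_b}\quad(x\in D\subseteq H_b), \tag{5.1}$$
where $a,c,d>0$ and $b\ge0$.

**THEOREM 5.1** *Assume (5.1). Let $g$ satisfy (3.6), let $x\in M_\rho$ satisfy (1.1), and suppose $\|T\tilde x-\tilde y\|=\delta$. Then*
$$\|x-\tilde x\|\le2^{\frac b{a+b}}\Big(\frac\rho d\Big)^{\frac a{a+b}}\Big(\frac\delta c\Big)^{\frac b{a+b}} .$$
*No algorithm independent of $\rho$ satisfies this estimate with a factor smaller than $2^{b/(a+b)}$ for all such problems, all $\rho,\delta>0$, and all $x\in M_\rho$ and $\tilde y$ with (1.1).*

*Proof.* The interpolation inequality $\|x\|\le\|x\|_{H_{-a}}^{b/(a+b)}\|x\|_{H_b}^{a/(a+b)}$ gives
$$e(M_\rho,2\delta)\le(\rho/d)^{\frac a{a+b}}(2\delta/c)^{\frac b{a+b}}, \tag{5.2}$$
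and Theorem 3.6 yields the estimate.

For the second assertion, let the scale be generated by a self-adjoint operator $J$ with spectrum $[1,\infty)$. Take $T=J^{-a}$, $L=J^b$, $c=d=1$ and $\rho\ge2\delta$. Vectors with spectral support near $(\rho/(2\delta))^{1/(a+b)}$ show that (5.2) is an equality. An algorithm satisfying an estimate of the stated form for all $\rho$ must return $0$ whenever $\|\tilde y\|\le\delta$. As in the proof of Proposition 3.5, its worst case error on $M_\rho$ is then at least $e(M_\rho,2\delta)$. □

**Remark.** For $\nu=0$, the factor in the a posteriori estimate of [11, Theorem 5.1] is greater than 2. For implicit iteration, related estimates at the level $\tau_1=\tau_2=1$ are given by Jin and Tautenhahn [7].
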